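# MAXIMUM A POSTERIORI CLUSTERING FOR DIRICHLET PROCESS MIXTURES OF GAUSSIANS WITH NEARLY CONSTANT DATA: A log log n LAW

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Consider a univariate Dirichlet process mixture with Gaussian baseline and Gaussian kernel of fixed variance $\sigma^2$. With constant data, the maximum a posteriori partition is known to be eventually a single cluster. We show that an arbitrarily small contamination can destroy this property, and we find the exact rate. If each observation is perturbed, with any fixed positive probability, by Gaussian noise of variance $\tau^2>\sigma^2$, the partition almost surely has $\log\log n/\log\frac{\tau^2+\sigma^2}{\tau^2-\sigma^2}+O(1)$ clusters. For $\tau^2\le\sigma^2$ their number stays bounded. We also obtain rates and leading constants for exponential tails and for Weibull-type tails with shape between one and two.

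**KEYWORDS:** Bayesian nonparametrics; maximum a posteriori; number of clusters; contamination; entropy-constrained quantization.

## 1 Introduction

Dirichlet process mixtures (Ferguson, 1973; Lo, 1984) are a standard tool for clustering when the number of groups is unknown. Given a kernel $k$, a baseline distribution $P_0$ and a concentration parameter $\alpha>0$, the model is

$$Y_i\mid\theta_i\sim k(y\mid\theta_i),\qquad \theta_i\mid P\overset{\text{i.i.d.}}{\sim}P,\qquad P\sim DP(P_0,\alpha).\tag{1}$$

Ties among the $\theta_i$ partition the sample $Y_{1:n}$. We study the number $K_n$ of blocks of the maximum a posteriori (MAP) partition, for a Gaussian kernel with fixed variance $\sigma^2$.

The posterior distribution of the number of clusters is inconsistent for finite mixtures (Miller & Harrison, 2014), although a prior on $\alpha$ can restore consistency (Ascolani *et al.*, 2023). For well-specified finite mixtures with compact parameter space and large fixed $\alpha$, Ascolani (2026) showed that it concentrates on values of order $\log n$. The mode can behave much better: Ascolani & Ghidini (2023) proved that with constant data $K_n=1$ eventually, for all hyperparameters, and asked about other data generating mechanisms.

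The closest results on that question are due to Rajkowski (2019). He proved that $K_n$ is bounded for data with bounded support. He also proved that $K_n\to\infty$ for standard exponential data when $\alpha=1$, $P_0=N(0,1)$ and $\sigma^2<(32\log2)^{-1}$, without giving a rate. His population criterion is equivalent to the Lagrangian of entropy-constrained quantization. For that problem, György *et al.* (2003) showed that Gaussian tails form the boundary between finitely and infinitely many optimal cells, and Sullivan (1996) showed that the optimal cells of an exponential law have equal length. These two works concern a known distribution and involve no sample size. We are not aware of an earlier growth rate for $K_n$.

Here we compute the almost sure growth of $K_n$ from the hazard rates of the tails. The rate is $\log\log n$ for Gaussian tails wider than the kernel, $(\log n)^{2/\beta-1}$ for Weibull-type tails of shape $\beta\in(1,2)$, and $\log n$ for exponential tails. The constants are explicit, and in the Gaussian case the error is bounded. In particular, for no choice of hyperparameters does the theorem of Ascolani & Ghidini (2023) extend to a total variation neighborhood of constant data.

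## 2 The MAP partition with Gaussian kernel

We take scalar observations and

$$k(y\mid\theta)=N(\theta,\sigma^2),\qquad P_0=N(\mu_0,\sigma_0^2),\tag{2}$$

with $(\alpha,\mu_0,\sigma_0^2,\sigma^2)$ arbitrary but fixed. A partition $A=\{A_1,\dots,A_s\}$ of $\{1,\dots,n\}$ has posterior probability proportional to $\alpha^s\prod_j\Gamma(|A_j|)\,m(Y_{A_j})$, where $m(Y_B)=\int\prod_{i\in B}k(Y_i\mid\theta)P_0(\mathrm d\theta)$. All our statements hold for every maximizer, and we reserve the word *cluster* for its blocks.

In this section and in all proofs we replace $Y_i$ by $(Y_i-\mu_0)/\sigma$. The kernel then has variance one and the baseline is $N(0,1/\kappa)$, with $\kappa=\sigma^2/\sigma_0^2$. Up to an additive constant, the log posterior equals $\sum_jW(A_j)$, where

$$W(B)=\log\alpha+\log\Gamma(a)+\frac12\log\frac{\kappa}{a+\kappa}+\frac{S_B^2}{2(a+\kappa)},\qquad a=|B|,\quad S_B=\sum_{i\in B}Y_i.\tag{3}$$

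The *mean* of $B$ is $S_B/a$ and its *left endpoint* is $\min_{i\in B}Y_i$. We also put $\theta_B=S_B/(a+\kappa)$, so that $\theta_B\le\max\{S_B/a,0\}$.

The next lemma records what follows from swapping, merging and splitting. Part (i) is a version of the convexity property in Dahl (2009) and Rajkowski (2019), and part (iii) is related to the latter's bound on the number of clusters meeting a fixed ball.

**Lemma 1.** *There are constants $C_0=C_0(\alpha)$ and $C_1=C_1(\alpha,\kappa)$ such that the following hold for every data set with $n\ge2$.*

*(i) Any two clusters can be labeled $B,B'$ so that $\max_{i\in B}Y_i\le\min_{i\in B'}Y_i$.*

*(ii) Two clusters with sizes $a\ge b$ and means $x,x'$ satisfy*
$$\frac{(x-x')^2}{2}\ge\log\frac{a+b}{\max\{b,2\alpha\}}.$$
*In particular, $|x-x'|>1$ if $a\ge4\alpha$.*

*(iii) At most $C_0$ clusters have their means in any closed interval of length one.*

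*(iv) If $B$ is a cluster of size $a$, and $B'\subsetneq B$ has size $b\ge1$ and mean $x'$, then*
$$\frac{(x'-\theta_B)^2}{2}\le\log\frac ab+1+\frac{\kappa x'^2/2+C_1\log n}{b}.$$

*Proof.* (i) Label the clusters so that $\theta_B\le\theta_{B'}$. Suppose $d=Y_i-Y_{i'}>0$ for some $i\in B$ and $i'\in B'$. Swapping $i$ and $i'$ changes the log posterior by
$$d(\theta_{B'}-\theta_B)+\frac{d^2}{2(|B|+\kappa)}+\frac{d^2}{2(|B'|+\kappa)}>0,$$
which contradicts optimality.

(ii) Let $B,B'$ be any disjoint sets with sizes $a,b$ and means $x,x'$, and let $\bar x$ be the mean of their union. We have $S_B^2/(a+\kappa)=ax^2-\kappa ax^2/(a+\kappa)$, and
$$ax^2+bx'^2-(a+b)\bar x^2=\frac{ab}{a+b}(x-x')^2,\qquad\frac{(a+b)\bar x^2}{a+b+\kappa}\le\frac{ax^2}{a+\kappa}+\frac{bx'^2}{b+\kappa}.$$
Since also $\kappa(a+b+\kappa)\le(a+\kappa)(b+\kappa)$, formula (3) gives
$$W(B)+W(B')-W(B\cup B')\le\log\frac{\alpha\,\Gamma(a)\Gamma(b)}{\Gamma(a+b)}+\frac{ab}{a+b}\,\frac{(x-x')^2}{2}.\tag{4}$$
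For two clusters the left side is nonnegative. For $a\ge b$,
$$\frac{\Gamma(a)\Gamma(b)}{\Gamma(a+b)}=\frac{a+b}{ab}\binom{a+b}{b}^{-1}\le\frac2b\Big(\frac{b}{a+b}\Big)^b.$$
Hence $(x-x')^2/2\ge\log\frac{a+b}{b}-\frac1b\log\frac{2\alpha}{b}$, which implies the stated bound. If $a\ge4\alpha$, that bound is at least $\log2>1/2$.

(iii) Suppose there are at least two such clusters, with total size $r$. By (ii), each has size less than $4\alpha$, so $4\alpha>1$. Merge them one at a time. All intermediate means stay in the interval, so summing (4) and using optimality yields
$$0\le 2r\log(4\alpha)-\log\Gamma(r)+r/2.$$
This bounds $r$, and hence the number of clusters, in terms of $\alpha$.

(iv) The last term of (3) equals $\max_\theta\{\theta S_B-(a+\kappa)\theta^2/2\}$, attained at $\theta_B$. Choose $\theta=\theta_B$ for $B\setminus B'$ and $\theta=x'$ for $B'$. This shows that splitting $B$ raises the sum of these terms by at least $b(x'-\theta_B)^2/2-\kappa x'^2/2$. Since $\binom ab\le(ea/b)^b$, the other terms change by at least
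$$\log\alpha-\log n-b\log\frac{ea}{b}+\frac12\log\frac{\kappa}{n+\kappa}.$$
The total change cannot be positive, which gives the claim. □

## 3 Data generating mechanisms and main results

From now on $Y_1,Y_2,\dots$ are i.i.d. from a distribution $P^*$. In the two theorems, $O(1)$ denotes a term whose absolute value is almost surely eventually below a nonrandom constant, depending on $P^*$ and on the hyperparameters. We begin with contaminated constant data.

**Theorem 1.** *Consider model (1)–(2). Let $P^*=(1-\varepsilon)\delta_{c^*}+\varepsilon N(c^*,\tau^2)$, with $c^*\in\mathbb R$, $\tau>0$ and $\varepsilon\in(0,1]$. If $\tau\le\sigma$, then $K_n=O(1)$. If $\tau>\sigma$, then almost surely*
$$K_n=\frac{\log\log n}{\log\rho}+O(1),\qquad\rho=\frac{\tau^2+\sigma^2}{\tau^2-\sigma^2}.$$

This is a consequence of a result on a single tail. Let $K_n^+$ and $K_n^-$ count the clusters with mean above and below $\mu_0$. By Lemma 1(iii), $K_n=K_n^++K_n^-+O(1)$, and a side on which the support is bounded contributes $O(1)$. By reflection it is enough to study $K_n^+$.

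Put $h(y)=-\log P^*([y,\infty))$. We assume that $P^*$ has a positive density on some half-line $[y_0,\infty)$, and that the hazard rate $\lambda=h'$ satisfies

$$\lambda(y)\sim\gamma y^{\beta-1}\quad\text{as }y\to\infty,\qquad\text{for some }\gamma>0,\ \beta\ge1.\tag{5}$$

Nothing is required to the left of $y_0$.

**Theorem 2.** *Consider model (1)–(2) and assume (5). The following hold almost surely.*

*(a) If $\lambda(y)-y/\sigma^2$ is bounded below as $y\to\infty$, then $K_n^+=O(1)$.*

*(b) If $\lambda(y)=y/\tau^2+O(y^{1-\zeta})$ for some $\tau>\sigma$ and $\zeta\in(0,1]$, then, with $\rho$ as in Theorem 1,*
$$K_n^+=\frac{\log\log n}{2\log\rho}+O(1).$$

*(c) If $1<\beta<2$, then*
$$K_n^+\sim\frac{1}{2\sigma^2\gamma(2-\beta)}\Big(\frac{\beta\log n}{\gamma}\Big)^{2/\beta-1}.$$

*(d) If $\beta=1$, then $K_n^+\sim(\log n)/(2\xi)$, where $\xi>0$ is the unique solution of $\xi\coth\xi=1+\sigma^2\gamma^2$.*

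Part (d) gives the exact rate in Rajkowski's exponential example and removes the restrictions on the hyperparameters. It also shows that contaminating $\delta_{c^*}$ with any positive proportion of a Laplace law with rate $\gamma$ gives $K_n\sim(\log n)/\xi$, however large $\sigma^2$ is.

The idea behind (a)–(c) is that consecutive left endpoints $s<t$ in the tail must satisfy
$$\frac{(t-s)^2}{2\sigma^2}\approx h(t)-h(s).$$
If they were closer, a merge would raise the posterior, and if they were farther apart, a split would. For $h(y)=y^2/(2\tau^2)$ this relation reads $t\approx\rho s$. The sample extends to a distance of order $\sqrt{\log n}$, so order $\log\log n$ steps are needed to cover it.

To make this precise, write $\ell(t)=\inf_{y\ge t}\lambda(y)$, and increase $y_0$ so that $y_0\ge1$ and $\ell(y_0)>0$. Let
$$L=\log n,\qquad N(y)=\#\{i\le n:Y_i\ge y\},\qquad M_n=\max_{i\le n}Y_i.$$
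For large $n$, define $u_n$ by $ne^{-h(u_n)}=L^6$. By (5), $u_n\sim(\beta L/\gamma)^{1/\beta}$. The next lemma contains all the probability that we need. Its first part is a classical ratio limit theorem (see Wellner, 1978).

**Lemma 2.** *Under (5), almost surely there are no ties in $[y_0,\infty)$ and the following hold.*

*(i) $N(y)/(ne^{-h(y)})\to1$ uniformly over the $y\ge y_0$ with $ne^{-h(y)}\ge L^2$.*

*(ii) Eventually $ne^{-h(M_n)}\ge L^{-2}$. Hence $(M_n-u_n)^+=O(\log L)$, and $(M_n-u_n)^+\to0$ if $\beta>1$.*

*(iii) Eventually, for all $t\in[y_0,u_n]$ and $y\ge t$,*
$$N(y)\le2N(t)\,e^{-(h(y)-h(t))/2}.$$
*In particular, the mean of the observations in $[t,\infty)$ is at most $t+4/\ell(t)$.*

*Proof.* Ties have probability zero where $P^*$ has a density.

(i) Fix $\eta\in(0,1)$. Consider $y_0$ and the $O(L)$ points $y\ge y_0$ at which $ne^{-h(y)}=L^2(1+\eta)^k$ for an integer $k\ge0$. By Chernoff's bound, the ratio differs from one by more than $\eta$ at one of these points with probability $O(Le^{-\eta^2L^2/3})$. This is summable in $n$. Apply the Borel–Cantelli lemma, interpolate by monotonicity, and let $\eta\to0$ along a sequence.

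(ii) For large $i$, the event $e^{-h(Y_i)}\le1/(i\log^2i)$ has probability $1/(i\log^2i)$, so it occurs finitely often. This gives the first claim, and hence $(M_n-u_n)^+\le8\log L/\ell(u_n)$. Finally, $\ell(u_n)$ has order $L^{1-1/\beta}$.

(iii) The inequality follows from (i) if $ne^{-h(y)}\ge L^2$, and it is trivial if $y>M_n$. In the remaining case $N(y)\le(1+o(1))L^2$, whereas
$$N(t)e^{-(h(y)-h(t))/2}=(1+o(1))\big(ne^{-h(t)}\cdot ne^{-h(y)}\big)^{1/2}\ge(1+o(1))L^2.$$
The mean in question equals $t+\int_t^\infty N(y)\,\mathrm dy/N(t)$, which gives the last claim. □

We now fix a sample path with these properties and take $n$ large. Given a fixed $T\ge y_0$, let $t_1<t_2<\cdots$ be the left endpoints of clusters that fall in $[T,\infty)$, with $t_j=\infty$ once they are exhausted. Let $J$ be the number of those in $[T,u_n]$.

By Lemma 1(i) and the absence of ties, the cluster starting at $t_j$ consists of all the observations in $[t_j,t_{j+1})$. At most one cluster has points both below $T$ and in $[T,\infty)$. Lemma 1(iii) therefore gives

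$$0\le K_n^+-J\le1+C_0\big(T+2+(M_n-u_n)^+\big).\tag{6}$$

It remains to estimate $J$. We first check that the sequence $(t_j)$ starts at a bounded position.

**Lemma 3.** *In cases (b)–(d), for each $T\ge y_0$ there is a nonrandom $T'$ such that eventually $t_1\le T'$.*

*Proof.* In these cases $\limsup_{y\to\infty}h(y)/y^2<1/2$. Since $P^*([y,y+1))\ge(1-e^{-\ell(T)})e^{-h(y)}$ for $y\ge T$, we can fix $y>T+4/\ell(T)$ with
$$\tfrac12\big(y-T-4/\ell(T)\big)^2>2-\log P^*([y,y+1)).$$
Suppose $t_1>y+1$. Then one cluster $B$ consists of some observations below $T$ and all those in $[T,t_1)$. By Lemma 2(iii), $\theta_B\le T+4/\ell(T)$. Apply Lemma 1(iv) to the set $B'$ of observations in $[y,y+1)$. Here $a\le n$ and $b/n\to P^*([y,y+1))$, so for large $n$ we contradict the choice of $y$. □

The next lemma is the precise form of the relation between consecutive endpoints. Write
$$\bar\lambda(s,t)=\frac{h(t)-h(s)}{t-s}.$$

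**Lemma 4.** *Let $\beta>1$ and $\ell(T)\ge32$. For all large $n$,*
$$\tfrac12(t_{j+1}-t_j)\ge\bar\lambda(t_j,t_{j+1})-3\qquad\text{for }j<J,\tag{7}$$
$$\tfrac12(y-t_j)\le\bar\lambda(t_j,y)+3\qquad\text{for }j\le J,\quad t_j+1\le y\le\min\{t_{j+1},u_n\}-1.\tag{8}$$

*Proof.* Every cluster with left endpoint $s\ge T$ has its mean in $[s,s+1/8]$. For $s\le u_n$ this follows from Lemma 2(iii), because the cluster consists of the smallest observations in $[s,\infty)$. For $s>u_n$ it follows from Lemma 2(ii). Lemma 2(iii) also gives
$$N(t+1/2)\le2e^{-8}N(t)\le N(t)/2,\qquad T\le t\le u_n.\tag{9}$$

Fix $j\le J$ and consider the clusters with left endpoint in $[t_j,t_j+1/2]$. Their means lie in $[t_j,t_j+1]$, so there are at most $C_0$ of them. By (9), they contain at least $N(t_j)/2\ge L^6/4$ observations in total. One of them thus has size at least $4\alpha$, and by Lemma 1(ii) it is the only one. Writing $a_j$ for its size, we obtain
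$$t_{j+1}-t_j>1/2,\qquad N(t_j)/2\le a_j\le N(t_j).\tag{10}$$

For (7), let $w=t_{j+1}-t_j$. By (9) and (10), $a_j\ge a_{j+1}\ge2\alpha$. Lemmas 1(ii) and 2(i) then yield
$$\tfrac12(w+1/8)^2\ge\log\frac{a_j}{a_{j+1}}\ge h(t_{j+1})-h(t_j)-1.$$
Dividing by $w>1/2$ gives (7).

For (8), let $w=y-t_j\ge1$. The observations in $[y,y+1)$ form a proper subset $B'$ of the cluster starting at $t_j$. By (9), its size is $b\ge N(y)/2\ge L^6/4$, and its mean is $O(L)$. The last term in Lemma 1(iv) thus tends to zero uniformly, and
$$\tfrac12(w-1/8)^2\le\log\frac{2N(t_j)}{N(y)}+1+o(1)\le h(y)-h(t_j)+2.$$
Dividing by $w$ gives (8). □

*Proof of Theorem 2.* In (a)–(c) we have $\beta>1$, so $K_n^+=J+O(1)$ by (6) and Lemma 2(ii). We always take $T$ large enough for Lemma 4. Put $s_j=\min\{t_{j+1},u_n\}$, so that $s_j=t_{j+1}$ for $j<J$ and $s_J=u_n$.

**(a)** Suppose $\lambda(y)\ge y-C$ for $y\ge y_0$. Then
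$$\bar\lambda(t_j,t_{j+1})\ge\tfrac12(t_{j+1}-t_j)+t_j-C,$$
so (7) forces $t_j\le C+3$ for every $j<J$. Choosing $T>C+3$ gives $J\le1$.

**(b)** After rescaling, $\lambda(y)=ry+O(y^{1-\zeta})$ with $r=\sigma^2/\tau^2<1$, and $\rho=(1+r)/(1-r)$. Uniformly over $y_0\le s<t$,
$$\tfrac12(t-s)-\bar\lambda(s,t)=\tfrac12(1-r)(t-\rho s)+O(t^{1-\zeta}).$$
Apply (7), and apply (8) with $y=s_j-1$. For a constant $C\ge2$ that does not depend on $T$, we get
$$t_{j+1}-\rho t_j\ge-Ct_{j+1}^{1-\zeta}\quad(j<J),\qquad s_j-\rho t_j\le Cs_j^{1-\zeta}\quad(j\le J).$$
When $s_j<t_j+2$, (8) is unavailable, but the second bound is then trivial. For a sufficiently large nonrandom $T$ it follows that $t_J\le u_n\le2\rho t_J$ and
$$\Big|\log\frac{t_{j+1}}{t_j}-\log\rho\Big|\le2Ct_{j+1}^{-\zeta}\le\tfrac12\log\rho,\qquad j<J.\tag{11}$$
In particular $t_{j+1}\ge T\rho^{j/2}$, so the sum of the errors in (11) is bounded by a constant. By Lemma 3, $J\ge1$ and $T\le t_1\le T'$. Summing (11) gives
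$$J\log\rho=\log u_n+O(1)=\tfrac12\log\log n+O(1).$$

**(c)** Here $o_T(1)$ denotes a term that vanishes as $T\to\infty$, uniformly in $j$ and in large $n$. For large $T$ we have $\bar\lambda(t_j,y)\le2\gamma y^{\beta-1}$, so (8) gives $s_j-t_j\le4\gamma s_j^{\beta-1}+7$. As $\beta<2$, we obtain $s_j/t_j=1+o_T(1)$ for $j\le J$. Hence $\bar\lambda(t_j,y)=\gamma t_j^{\beta-1}(1+o_T(1))$ for $y\in(t_j,s_j]$. As $\beta>1$, (7) and (8) now yield, for $j<J$,
$$t_{j+1}-t_j=2\gamma t_j^{\beta-1}(1+o_T(1)),\qquad\text{so}\qquad t_{j+1}^{2-\beta}-t_j^{2-\beta}=2\gamma(2-\beta)(1+o_T(1)).$$
Sum over $j$, using $t_1\le T'$ and $t_J=u_n(1+o_T(1))$. Letting first $n\to\infty$ and then $T\to\infty$ gives $K_n^+\sim u_n^{2-\beta}/\{2\gamma(2-\beta)\}$. The rescaling replaced $\gamma$ by $\gamma\sigma^\beta$, and undoing it gives the stated formula.

**(d)** Cluster means no longer approach left endpoints, so we compare with the limiting quantization problem. Its solution is due to Sullivan (1996), and we derive it first because we need uniqueness.

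The $\mathrm{Exp}(\gamma)$ law conditioned on an interval of length $w$ has variance $V(w)=\gamma^{-2}-w^2/\{4\sinh^2(\gamma w/2)\}$. Define
$$\psi(w)=\frac{V(w)}2-\log(1-e^{-\gamma w})+\frac{\gamma w}{e^{\gamma w}-1},$$
and extend $V$ and $\psi$ to $w=\infty$ by continuity. Differentiation gives
$$\psi'(w)=\frac{w}{4\sinh^2(\gamma w/2)}\Big\{\frac{\gamma w}{2}\coth\frac{\gamma w}{2}-1-\gamma^2\Big\}.$$
Since $x\coth x$ increases from $1$ to $\infty$, the unique minimizer of $\psi$ on $(0,\infty]$ is $w^*=2\xi/\gamma$, where $\xi\coth\xi=1+\gamma^2$.

Divide $[0,\infty)$ into finitely or infinitely many consecutive intervals $[z_k,z_{k+1})$, with lengths $w_k$ and $\mathrm{Exp}(\gamma)$ probabilities $p_k=e^{-\gamma z_k}(1-e^{-\gamma w_k})$. Exchanging sums gives $\sum_kp_kz_k=\sum_kp_kw_k/(e^{\gamma w_k}-1)$. Therefore
$$\sum_kp_k\Big\{\frac{V(w_k)}2+\log\frac1{p_k}\Big\}=\sum_kp_k\psi(w_k)\ge\psi(w^*),\tag{12}$$
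with equality if and only if every $w_k$ equals $w^*$.

*Claim.* Along any sequence of sample sizes $n\to\infty$ and left endpoints $t\le u_n$ with $t\to\infty$, the distance from $t$ to the next left endpoint tends to $w^*$.

To prove the claim, let $N=N(t)\ge L^6/2$, and let $Q_n$ be the empirical law of the excesses $Y_i-t$ of the observations $Y_i\ge t$. By Lemma 2, $Q_n$ converges weakly to $\mathrm{Exp}(\gamma)$ and eventually
$$Q_n([z,\infty))\le2e^{-\gamma z/4},\qquad z\ge0.\tag{13}$$
For a partition $\mathcal B$ of these $N$ observations, with block sizes $b_k$ and empirical variances $v_k$, put
$$D_n(\mathcal B)=\sum_k\frac{b_k}N\Big\{\frac{v_k}2+\log\frac N{b_k}\Big\}.$$
All these observations are $O(L)$. By (3) and Stirling's formula,
$$\sum_{B\in\mathcal B}W(B)=N\log N-N+\frac12\sum_{i:\,Y_i\ge t}Y_i^2-ND_n(\mathcal B)+O(|\mathcal B|L^2).$$

Let $\mathcal B^*$ consist of the clusters lying in $[t,\infty)$, and let $\mathcal G$ be induced by the grid $t+kw^*$, $k\ge0$. Both have $O(L)$ blocks, the former by Lemma 1(iii). Optimality gives
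$$D_n(\mathcal B^*)\le D_n(\mathcal G)+O(L^3/N)=\psi(w^*)+o(1).\tag{14}$$
The last step is dominated convergence, using (13), $v_k\le(w^*)^2$ and $p\log(1/p)\le\sqrt p$.

Write the left endpoints of $\mathcal B^*$ as $t+z_{n,k}$, with $z_{n,0}=0$ and $z_{n,k}=\infty$ after the last one. Every subsequence has a further subsequence along which $z_{n,k}\to z_k\in[0,\infty]$ for all $k$. By Lemma 1(iii), $z_k\to\infty$ as $k\to\infty$, so the nonempty intervals $[z_k,z_{k+1})$ partition $[0,\infty)$.

For each such interval, weak convergence and (13) show that the corresponding term of $D_n(\mathcal B^*)$ converges to its counterpart on the left of (12). All terms are nonnegative. Fatou's lemma and (14) thus force equality in (12), so each nonempty interval has length $w^*$. In particular, $z_1\in\{0,w^*\}$.

If $z_1=0$, the cluster starting at $t$ has size $o(N)$, while the cluster corresponding to the first nonempty interval has size of order $N$. Their means differ by at most $w^*+o(1)$, contradicting Lemma 1(ii). Hence $z_1=w^*$, and the claim is proved.

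By the claim, for every $\eta>0$ there is $T$ such that, for all large $n$, $|t_{j+1}-t_j-w^*|\le\eta$ for all $j\le J$. We also have $t_1\le T'$ and $t_J\le u_n<t_{J+1}$, and (6) gives $K_n^+-J=O(\log L)$. Letting $n\to\infty$ and then $\eta\to0$ yields $K_n^+\sim u_n/w^*\sim L/(2\xi)$. The rescaling replaced $\gamma$ by $\sigma\gamma$, which gives the stated equation for $\xi$. □

*Proof of Theorem 1.* To the right of $c^*$, the hazard rate of $P^*$ is that of $N(c^*,\tau^2)$, whatever the value of $\varepsilon$. By Mills' ratio it equals $y/\tau^2+O(1)$ in the original units. Theorem 2(a) applies if $\tau\le\sigma$, and Theorem 2(b) applies with $\zeta=1$ if $\tau>\sigma$. The same holds for the left tail, and we add the two counts. □

## 4 Discussion

The conclusion of Ascolani & Ghidini (2023) is sensitive to the tail of a contamination, however small its weight. The leading constant in Theorem 1 does not involve $\varepsilon$, $\alpha$ or the baseline. Nor is the divergence due to a misspecified density: for $\varepsilon=1$ and $\tau>\sigma$, the data law is itself a location mixture of the kernel. The additional clusters are very small. By (10) and (11), the $j$th one starts at a distance of order $\rho^j$ and holds a fraction $\exp\{-\Theta(\rho^{2j})\}$ of the sample, for $j\le J$.

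A prior $\pi$ on $\alpha$ supported in a bounded interval $(0,\bar\alpha]$ does not change either theorem. After integrating out $\alpha$, the factor $\alpha^s$ becomes $G_{n,s}=\int\alpha^s\,\Gamma(\alpha)/\Gamma(\alpha+n)\,\pi(\mathrm d\alpha)$. The ratio $G_{n,s+1}/G_{n,s}$ is at most $\bar\alpha$. By the Cauchy–Schwarz inequality it is nondecreasing in $s$, and so it is at least
$$\frac{G_{n,2}}{G_{n,1}}\ge \mathbb E_\pi[\alpha]\prod_{i=1}^{n-1}\Big(1+\frac{\bar\alpha}{i}\Big)^{-1}\ge n^{-C}.$$
Lemma 1 therefore holds with $\bar\alpha$ in place of $\alpha$ and a different $C_1$. The error in (14) keeps its order, and the rest of the proofs is unchanged.

We have not treated tails heavier than exponential, or the hazard rates with $\beta=2$ that satisfy neither (a) nor (b). Our argument also relies on the ordering of clusters along the line, so the growth of $K_n$ for multivariate Gaussian data is left open.
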